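\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{algorithm}[proposition]{Algorithm}
\newtheorem{assumption}[proposition]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\st}{\mathrm{St}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Polynomial-Time Method for Global Trace Optimization\\ on the Stiefel Manifold}
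\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimization problems and tangent vector fields on the Stiefel manifold $\st(p,m)$ whose nonlinearity enters through $k$ traces. We show that the joint range of these traces, which need not be convex, is approximated to accuracy $\eps$ by images of rational maps in $k$ variables whose degrees are polynomial in $m$, $k$ and $\log(1/\eps)$. This leads to a randomized method that finds a global $\eps$-optimum in $L^{O(k)}$ bit operations, where $L$ is the input length plus $\log(1/\eps)$, and to a deterministic method that takes polynomial time for each fixed $k$. There is no restriction on $p$. In particular, the sum of a trace ratio and a trace can be maximized globally in polynomial time, and so can the objective of fair principal component analysis with any fixed number of groups. Under the randomized exponential time hypothesis, the order $k$ of the exponent is optimal.
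\end{abstract}

{\bf Keywords.} Stiefel manifold, tangent vector field, trace ratio, global optimization, rational approximation, polynomial time.

\vspace{2mm}
{\bf AMS subject classifications.} 65K05, 90C26, 90C60, 15A60.

\section{Introduction}\label{sec1}

Let $\st(p,m):=\{X\in\R^{m\times p}\mid X^TX=I_p\}$, and let $\|\cdot\|$ denote the Euclidean or Frobenius norm. Given symmetric $m\times m$ matrices $A_1,\dots,A_k$ and a weight matrix $\Sigma=\diag(c_1,\dots,c_p)$, put
\[
\phi(X):=\big(\tr(X^TA_1X\Sigma),\dots,\tr(X^TA_kX\Sigma)\big),\qquad \cw:=\phi(\st(p,m))\subset\R^k .
\]
Our goal is a global solution of
\begin{equation}\label{prb}
\begin{array}{cl}
\max & g_0(\phi(X))\\[1mm]
\mbox{s.t.} & g_j(\phi(X))\ge0,\quad j=1,\dots,s,\qquad X\in\st(p,m),
\end{array}
\end{equation}
where each $g_j$ is a rational function or a minimum of finitely many rational functions.

The motivating case comes from linear discriminant analysis. It is
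\begin{equation}\label{TR}
\max_{X\in\st(p,m)}\ \frac{\phi_A(X)}{\phi_B(X)}+\phi_C(X),\qquad \phi_S(X):=\tr(X^TSX),
\end{equation}
where $A,B,C$ are symmetric and $B$ is positive definite. The critical points of (\ref{TR}) are the zeros of the tangent vector field
\begin{equation}\label{field}
F(X)=E(X)X-X\big(X^TE(X)X\big)
\end{equation}
with $E(X)=A/\phi_B(X)-B\phi_A(X)/\phi_B(X)^2+C$. Other cases of (\ref{prb}) are sums of several trace ratios, fair principal component analysis (PCA), and inverse eigenvalue problems with affine constraints.

When $C=0$, problem (\ref{TR}) reduces to a monotone scalar equation \cite{NBS10}. For general $C$, Zhang and Li \cite{ZL14,ZL15} gave necessary conditions for global optimality and studied a self-consistent field iteration. Yao, Zhao, Bai and Jin \cite{YZBJ19} applied a Riemannian derivative-free Polak--Ribi\`ere--Polyak method to (\ref{field}) and reported good behavior on large problems. Their convergence theorem allows accumulation points that are not zeros. It also does not say which zero is reached, and already for $A=0$ the zeros can span $\binom mp$ different subspaces, of which one is optimal.

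Global results are mostly confined to small $p$. For $p=1$, problem (\ref{TR}) can be treated by a one-dimensional search over semidefinite programs \cite{WWX17}. More generally, problems with a fixed number of quadratic forms are solvable in polynomial time by the work of Barvinok \cite{B93}, Grigoriev and Pasechnik \cite{GP05}, and Bienstock \cite{Bi16}. Since $X^TX=I_p$ consists of $p(p+1)/2$ quadratic equations, the exponent obtained for (\ref{prb}) from \cite{GP05} is $O(k+p^2)$. For fair PCA with $k$ groups, polynomial time is known when $k=2$ and when both $k$ and $p$ are fixed \cite{TSSMV19}. The constant-factor approximation in \cite{SVWZ24} for fixed $k$ takes time exponential in a power of $p$. When $k$ is unbounded, (\ref{prb}) is NP-hard \cite{TSSMV19}.

We remove $p$ from the exponent. Let $L$ be the input length plus $\log(1/\eps)$. We prove that \emph{problem (\ref{prb}) can be solved globally to accuracy $\eps$ by a randomized method in $L^{O(k)}$ bit operations, and by a deterministic method in time polynomial in $L$ for each fixed $k$} (Theorems \ref{thm:rand} and \ref{thm:det}). We assume no convexity, eigenvalue gap or nondegeneracy. To our knowledge, such a bound was not known for unbounded $p$ even for (\ref{TR}). The exact methods above describe a solution by algebraic numbers of polynomial degree, whereas the optimal value of (\ref{TR}) can have degree $2^p$. We show that $\cw$ is nevertheless exponentially close to a set with a description of polynomial degree.

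Several tools are borrowed. We use the Hessian of a linear function on an isospectral manifold \cite{Br91}, Newman's rational approximation of the sign function \cite{N64}, the idea of sorting by adding up pairwise comparisons \cite{MP75}, and algorithms of real algebraic geometry \cite{BPR06,R92}. The diagonal perturbation in the deterministic method adapts a device from \cite{GP05}.

Section \ref{sec2} describes the randomized method, and section \ref{sec3} analyzes it. Section \ref{sec4} gives applications and shows three respects in which the result is sharp. Section \ref{sec5} removes the randomization, and section \ref{sec6} concludes.

\section{A Rational Approximation Method}\label{sec2}

We work in the Turing model under the following assumption.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item All data are rational, $m\ge2$, $k\ge1$, $0<\eps<1/2$, $\sum_i\|A_i\|^2\le1$ and $\|\Sigma\|\le1$.
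\item A number $M\ge1$ is given such that, on the $(1/M)$-neighborhood of $\cw$, all denominators in the $g_j$ are positive, $|g_j|\le M$, and $g_j$ is $M$-Lipschitz.
\end{enumerate}
\end{assumption}

The norm bounds are a matter of scaling, and they place $\cw$ in the unit ball. We let $L$ be the total bit length of the data, including $M$ and $\eps$, plus the largest degree occurring in the $g_j$. Thus $M$ and $1/\eps$ may be exponentially large in $L$.

Put $c:=(c_1,\dots,c_p,0,\dots,0)\in\R^m$, and let $\cm$ be the manifold of symmetric matrices with spectrum $c$. Define
\[
\ca(Y):=(\tr(A_iY))_{i=1}^k,\qquad \ca^*(t):=\sum_{i=1}^kt_iA_i .
\]
Both maps are $1$-Lipschitz. Since $\cm=\{X\Sigma X^T\mid X\in\st(p,m)\}$, we have $\cw=\ca(\cm)$.

Let $H$ be symmetric with simple eigenvalues $h_1<\dots<h_m$ and spectral projectors $\Pi_1(H),\dots,\Pi_m(H)$. Each rearrangement $d$ of $c$ gives a point
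\[
Y_d(H):=\sum_{a=1}^md_a\Pi_a(H)\in\cm .
\]
An \emph{inversion} of $d$ is a pair $a<b$ with $d_a>d_b$. Let $\cd$ be the set of rearrangements with at most $k$ inversions. Each arises from the nondecreasing one by at most $k$ adjacent transpositions, so $|\cd|\le m^k$.

We shall see that it suffices to search among the points $Y_d(H)$ with $d\in\cd$ and $H$ in a family with few parameters. A \emph{chart} consists of an affine map $\theta\mapsto H(\theta)$ from $\R^q$ to the symmetric matrices and a domain
\[
\Theta:=\{\theta\in\R^q\mid \|\theta\|\le R,\ \disc H(\theta)\ge\gamma\},\qquad 0<\gamma\le1\le R .
\]
Here $\disc H:=\prod_{a<b}(h_b-h_a)^2$ is a polynomial in the entries of $H$. All our charts have rational data of bit length $L^{O(1)}$.

On a chart we replace $Y_d$ by a rational map. Choose an integer $\rho\ge1$ of bit length $L^{O(1)}$ that bounds $2\|H(\theta)\|$ for $\|\theta\|\le R$, and put $J:=\lceil\log_2(\rho^{m^2}/\gamma)\rceil$. Every eigenvalue difference is at most $\rho$, so the bound on the discriminant gives
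\begin{equation}\label{gaps}
2^{-J}\le h_b-h_a\le2^J\qquad(a<b,\ \theta\in\Theta).
\end{equation}
Given $0<\delta<1$, let $\ell$ be the least integer with $3^{1-\ell}m^{m+2}\le\delta$. Following \cite{N64}, set
\[
w(x):=\prod_{j=-J}^J(2^j+x)^\ell,\qquad r(x):=\frac{w(x)-w(-x)}{w(x)+w(-x)} .
\]
The denominator is positive on $\R$, because $w$ has positive coefficients. Let $\tr_2$ be the partial trace, that is, the linear map with $\tr_2(U\otimes V)=\tr(V)U$. Let $P_d$ be the polynomial of degree less than $m$ with $P_d(a)=d_a$ for $a=1,\dots,m$. We define
\begin{equation}\label{Yhat}
G(\theta):=\tfrac12\Big((m+1)I+\tr_2\,r\big(H(\theta)\otimes I-I\otimes H(\theta)\big)\Big),\qquad
\widehat Y_d(\theta):=P_d(G(\theta)).
\end{equation}
The matrix $G$ compares all pairs of eigenvalues of $H$ at once, and replaces each eigenvalue by an approximation of its position in the sorted list. No variable is spent on an individual eigenvalue or eigenvector.

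\begin{algorithm}\label{alg}
(A rational approximation method)
\begin{description}
\item[{\rm Step 0.}] Set $\tau:=\eps/(4M)$, $\delta:=\tau/6$, $\Lambda:=4m/\delta^2$, $R:=2\Lambda$ and $n:=m(m+1)/2$.

\item[{\rm Step 1.}] Let $\eta$ be the largest power of $2$ such that
\begin{equation}\label{eta}
m^2(63nR^2)^n(3/\delta)^k\,\eta\le\eps .
\end{equation}
Draw a symmetric matrix $A_0$ whose entries on and above the diagonal are independent and uniform on $\{0,\eta,\dots,1-\eta\}$. Form the chart with $q=k$, $H(\theta)=A_0+\ca^*(\theta)$, radius $R$ and $\gamma=\eta^{m(m-1)}$.

\item[{\rm Step 2.}] For each $d\in\cd$, compute the rational map $y_d(\theta):=\ca(\widehat Y_d(\theta))$.

\item[{\rm Step 3.}] Call a level $v$ \emph{attained} if some $d\in\cd$ and $\theta\in\Theta$ satisfy
\begin{equation}\label{test}
g_0(y_d(\theta))\ge v,\qquad g_j(y_d(\theta))\ge-M\tau,\quad j=1,\dots,s .
\end{equation}
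If $-M$ is not attained, report that (\ref{prb}) is infeasible and stop. Otherwise, find by bisection an attained level $v$ such that $v+M\tau$ is not attained.

\item[{\rm Step 4.}] For a pair $(d,\theta)$ satisfying (\ref{test}) at this level, return a rational $X\in\st(p,m)$ with $\|\phi(X)-y_d(\theta)\|\le\tau$.
\end{description}
\end{algorithm}

Steps 3 and 4 use the following facts; see \cite[Chapters 13 and 14]{BPR06} and \cite{R92}. Consider a Boolean combination of sign conditions on integer polynomials in $q$ variables. Suppose that the length of the Boolean expression, the degrees, and the bit lengths of the coefficients are at most $K$.
\begin{itemize}
\item[(R1)] In $K^{O(q)}$ bit operations one can decide whether it has a real solution and, if so, compute one solution to within $2^{-K}$.
\item[(R2)] If $q$ is fixed, any string of quantifiers on these variables can be eliminated in time polynomial in $K$.
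\end{itemize}

\section{Convergence and Complexity Analysis}\label{sec3}

We first check that (\ref{Yhat}) is accurate and has polynomial size.

\begin{lemma}\label{lem:rat}
For every chart and every rearrangement $d$ of $c$, the following hold.
\begin{itemize}
\item[{\rm(a)}] $\|\widehat Y_d(\theta)-Y_d(H(\theta))\|\le\delta$ for all $\theta\in\Theta$.
\item[{\rm(b)}] $\widehat Y_d$ is a polynomial matrix divided by a polynomial that is positive on $\R^q$. Their degrees and coefficient lengths are $L^{O(1)}$, and they can be computed in $L^{O(q)}$ bit operations.
\item[{\rm(c)}] From $L^{O(1)}$ digits of $\theta\in\Theta$, one can compute in $L^{O(1)}$ bit operations a rational $X\in\st(p,m)$ with $\|\phi(X)-y_d(\theta)\|\le2\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $2^{-J}\le x\le2^J$. All the ratios $|2^j-x|/(2^j+x)$ with $|j|\le J$ are at most $1$, and one of them is at most $1/3$. Hence $|w(-x)/w(x)|\le3^{-\ell}$, which gives $|r(x)-1|\le3^{1-\ell}$. The function $r$ is odd, and
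\[
H\otimes I-I\otimes H=\sum_{a,b}(h_a-h_b)\,\Pi_a\otimes\Pi_b .
\]
Therefore $G=\sum_a\xi_a\Pi_a$ with $\xi_a=\frac12\big(m+1+\sum_br(h_a-h_b)\big)$. Since $\sum_b\sign(h_a-h_b)=2a-m-1$, (\ref{gaps}) yields $|\xi_a-a|\le m3^{1-\ell}\le1$. Lagrange's formula and $|d_a|\le1$ give $|P_d'|\le m^m$ on $[0,m+1]$. Thus
\[
\|\widehat Y_d-Y_d\|\le\sum_a|P_d(\xi_a)-P_d(a)|\le m^{m+2}3^{1-\ell}\le\delta .
\]

(b) Put $K_\theta:=H(\theta)\otimes I-I\otimes H(\theta)$ and $V:=w(K_\theta)+w(-K_\theta)$. This matrix has order $m^2$ and is positive definite for every $\theta$. By Cramer's rule, $(\det V)^{m-1}\widehat Y_d$ is a polynomial matrix. Its degree and that of $(\det V)^{m-1}$ are at most $m^3\ell(2J+1)=L^{O(1)}$. The sum of the absolute values of the coefficients of a polynomial is subadditive and submultiplicative, and a determinant of order $m^2$ has $(m^2)!$ terms. So, after a common denominator is cleared, all coefficients have $L^{O(1)}$ bits. They are found by exact evaluation on an integer grid of $L^{O(q)}$ points and interpolation.

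(c) Eigenvalues are $1$-Lipschitz in $H$, and they can be computed to $L^{O(1)}$ digits by isolating the roots of the characteristic polynomial. By (\ref{gaps}), the formula $\Pi_a=\prod_{b\ne a}(H-h_bI)/(h_a-h_b)$ loses only $L^{O(1)}$ digits. Normalizing a column of $\Pi_a$ of nearly maximal length gives an eigenvector. We thus approximate a matrix $X'\in\st(p,m)$ with $X'\Sigma X'^T=Y_d(H(\theta))$.

Up to column signs, Householder QR factorization expresses $X'$ as the first $p$ columns of a product of reflections $I-2uu^T/(u^Tu)$. Run this factorization with $L^{O(1)}$ digits, and multiply exactly the reflections defined by the computed rational vectors $u$. This gives a rational $X\in\st(p,m)$ with $\|X\Sigma X^T-Y_d(H(\theta))\|\le\delta$. Now apply (a).
\end{proof}

The next lemma explains why $k$ inversions are enough. It does not use the bound on $\sum_i\|A_i\|^2$.

\begin{lemma}\label{lem:inv}
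Let $y\in\ca(\cm)$, let $A_0$ be symmetric with $\|A_0\|\le m$, and let $Y$ maximize
\[
\psi(Y):=\tr(A_0Y)-\frac\Lambda2\|\ca(Y)-y\|^2
\]
on $\cm$. Put $t:=\Lambda(y-\ca(Y))$ and $H:=A_0+\ca^*(t)$. Then $\|\ca(Y)-y\|\le\delta$ and $\|t\|\le\Lambda$. Moreover, there is an orthonormal basis $u_1,\dots,u_m$ such that
\begin{equation}\label{common}
H=\sum_ah_au_au_a^T,\qquad Y=\sum_ad_au_au_a^T,\qquad h_1\le\dots\le h_m,\qquad d\in\cd .
\end{equation}
\end{lemma}

\begin{proof}
Choose $Y_0\in\cm$ with $\ca(Y_0)=y$. From $\psi(Y)\ge\psi(Y_0)$ we get
\[
\frac\Lambda2\|\ca(Y)-y\|^2\le\tr(A_0(Y-Y_0))\le2m,
\]
which proves the two bounds.

For skew-symmetric $\Omega$, the first two derivatives of $\sigma\mapsto\psi(e^{\sigma\Omega}Ye^{-\sigma\Omega})$ at $0$ are
\[
\tr(\Omega[Y,H])\qquad\mbox{and}\qquad\tr\big(H[\Omega,[\Omega,Y]]\big)-\Lambda\|\ca([\Omega,Y])\|^2 .
\]
The first vanishes for all $\Omega$, so $Y$ and $H$ commute. Order a common eigenbasis so that the pairs $(h_a,d_a)$ are lexicographically nondecreasing. Then every inversion $a<b$ of $d$ has $h_a<h_b$. In this basis,
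\[
\tr\big(H[\Omega,[\Omega,Y]]\big)=2\sum_{a<b}(h_b-h_a)(d_a-d_b)\,\Omega_{ab}^2 .
\]
Suppose that $d$ has more than $k$ inversions. Then some $\Omega\ne0$ supported on the inversions satisfies the $k$ linear equations $\ca([\Omega,Y])=0$. The second derivative in this direction is positive, which contradicts the maximality of $Y$.
\end{proof}

If $H$ has a multiple eigenvalue, then $H$ and $d$ need not determine $Y$. The random matrix $A_0$ rules this out, although $t$ depends on $A_0$.

\begin{lemma}\label{lem:gap}
Fix $y\in\cw$ and draw $A_0$ as in Step 1. The probability that some maximizer in Lemma \ref{lem:inv} gives a matrix $H$ with two eigenvalues at distance at most $\eta$ is at most $m^2(63nR^2)^n\eta$.
\end{lemma}

\begin{proof}
Up to column signs, every orthogonal matrix is a product $Q(\alpha)$ of $n-m$ Givens rotations in a fixed sequence of planes, with angles $\alpha\in[-\pi,\pi]^{n-m}$. Reorder the basis in (\ref{common}) so that $d$ becomes $c$. The definition of $H$ then reads $A_0=\Psi(\alpha,h)$, where
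\[
\Psi(\alpha,h):=Q(\alpha)\diag(h)Q(\alpha)^T-\Lambda\ca^*\Big(y-\ca\big(Q(\alpha)\diag(c)Q(\alpha)^T\big)\Big).
\]
Since $\|H\|\le m+\Lambda\le R$ and $\pi\le R$, the point $(\alpha,h)$ lies in $[-R,R]^n$. We have $\|\partial Q/\partial\alpha_j\|=\sqrt2$. Hence each partial derivative of $\Psi$ has norm at most $2\sqrt2(R+\Lambda)\le5R$ on this cube.

Suppose that $|h_a-h_b|\le\eta$ for some $a\ne b$. Round all coordinates other than $h_b$ toward zero to multiples of $\eta$, and replace $h_b$ by the rounded $h_a$. Each coordinate moves by at most $2\eta$. So $A_0$ lies within $10nR\eta$ of one of at most $m^2(3R/\eta)^{n-1}$ fixed matrices. Each of these balls contains at most $(21nR)^n$ of the $\eta^{-n}$ equally likely values of $A_0$. The bound follows.
\end{proof}

We can now describe the joint range. Put $\widehat\cw:=\bigcup_{d\in\cd}y_d(\Theta)$.

\begin{theorem}\label{thm:range}
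Suppose that Assumption \ref{ass} holds. Every point of $\widehat\cw$ is within $\delta$ of $\cw$. With probability at least $1-\eps$, every point of $\cw$ is within $\tau$ of $\widehat\cw$.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma \ref{lem:rat}(a). For the second, fix a $\delta$-net in $\cw$ with at most $(3/\delta)^k$ points. By Lemma \ref{lem:gap} and (\ref{eta}), with probability at least $1-\eps$ all eigenvalue gaps of $H$ exceed $\eta$ for every point $y$ of the net. In that case the vector $t$ of Lemma \ref{lem:inv} belongs to $\Theta$, and $Y=Y_d(H(t))$ with $d\in\cd$. Hence $\|y_d(t)-y\|\le2\delta$. Every point of $\cw$ is therefore within $3\delta\le\tau$ of $\widehat\cw$.
\end{proof}

\begin{theorem}\label{thm:rand}
Suppose that Assumption \ref{ass} holds. Algorithm \ref{alg} stops after $L^{O(k)}$ bit operations. Any matrix $X\in\st(p,m)$ that it returns satisfies $g_j(\phi(X))\ge-\eps$ for $j=1,\dots,s$. If (\ref{prb}) is feasible with optimal value $g_*$, then with probability at least $1-\eps$ the algorithm returns a matrix $X$ with
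\[
g_0(\phi(X))\ge g_*-\eps .
\]
\end{theorem}

\begin{proof}
The set $\widehat\cw$ lies in the neighborhood of Assumption \ref{ass}, so the denominators in (\ref{test}) can be cleared. By Lemma \ref{lem:rat}(b), each test consists of at most $m^k$ systems in $k$ variables with $K=L^{O(1)}$. The bisection makes $O(\log(1/\tau))$ tests. Fact (R1) and Lemma \ref{lem:rat}(c) give the operation count. The returned matrix satisfies $g_j(\phi(X))\ge-2M\tau\ge-\eps$ for $j\ge1$.

Suppose that (\ref{prb}) is feasible and that the event in Theorem \ref{thm:range} occurs. Then an optimal point of $\cw$ is within $\tau$ of $\widehat\cw$, so the level $g_*-M\tau$ is attained. Hence $v>g_*-2M\tau$, and $g_0(\phi(X))\ge v-M\tau\ge g_*-\eps$.
\end{proof}

\section{Applications and Hard Instances}\label{sec4}

In Examples \ref{ex:1}--\ref{ex:3} the number $k$ is fixed, and the methods are deterministic by Theorem \ref{thm:det} below. We rescale the data when Assumption \ref{ass} requires it.

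\begin{example}\label{ex:1}
Problem (\ref{TR}) is the case $k=3$, $s=0$, $g_0(y)=y_1/y_2+y_3$. Since
\[
\phi_B(X)\ge\lambda_{\min}(B)\ge\det B/(\tr B)^{m-1},
\]
one can choose $M$ of polynomial bit length. So (\ref{TR}) is solved globally in polynomial time, for every $p$.

The output is also an approximate zero of (\ref{field}). Let $g$ be the objective of (\ref{TR}), and put $\Omega:=F(X)X^T-XF(X)^T$. Then $\Omega X=F(X)$ and $\|\Omega\|^2=2\|F(X)\|^2$. The function $\sigma\mapsto g(e^{\sigma\Omega}X)$ has derivative $2\|F(X)\|^2$ at $0$. Its second derivative is bounded in modulus by $M'\|\Omega\|^2$, where $M'>0$ has polynomial bit length. Taking $\sigma=1/M'$ gives
\begin{equation}\label{res}
\|F(X)\|^2\le M'\,(g_*-g(X)).
\end{equation}
Hence one obtains both $g(X)\ge g_*-\eps$ and $\|F(X)\|\le\eps$ in time polynomial in the input length and $\log(1/\eps)$. The same argument applies to a sum of any fixed number of trace ratios with positive definite denominators.
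\end{example}

\begin{example}\label{ex:2}
Let $\Sigma=I_p/p$, and consider the field (\ref{field}) with $E(X)=\ca^*(f(\phi(X)))$. Here $f$ is a rational map from $\R^k$ to $\R^k$ that satisfies the conditions on $g_j$ in Assumption \ref{ass}. This field need not be a gradient. The eigenvector-dependent nonlinear eigenvalue problem asks for a zero $X$ that spans an invariant subspace belonging to the $p$ largest eigenvalues of $E(X)$. The self-consistent field iteration is known to converge under conditions on the eigenvalue gap \cite{CZBL18}.

Put $\Delta(y,y'):=f(y)^T(y'-y)$. By Ky Fan's maximum principle, $X$ is a solution if and only if $\Delta(\phi(X),y')\le0$ for all $y'\in\cw$. Moving two points of $\cw$ by at most $\tau$ each changes $\Delta$ by at most $4M\tau$. Take $\widehat\cw$ from Theorem \ref{thm:det}. By (R1) and (R2), we can decide in polynomial time whether
\[
\exists\,y\in\widehat\cw\quad\forall\,y'\in\widehat\cw:\qquad\Delta(y,y')\le4M\tau ,
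\]
and find the parameters of such a $y$. If there is none, the problem has no solution. Otherwise, Lemma \ref{lem:rat}(c) gives an $X$ for which $\tr(X^TE(X)X)$ is within $8pM\tau$ of the sum of the $p$ largest eigenvalues of $E(X)$. The argument for (\ref{res}), applied to $X'\mapsto\tr(X'^TE(X)X')$ with $M'=4M$, gives $\|F(X)\|^2\le32pM^2\tau$. So in polynomial time we either find an approximate solution or prove that no exact one exists, without any gap condition.
\end{example}

\begin{example}\label{ex:3}
Fair PCA \cite{TSSMV19} maximizes $\min_{i\le k}\big(\tr(X^TA_iX)-\beta_i\big)$, where $A_i$ is the covariance matrix of group $i$ and $\beta_i$ is a baseline. This is an instance of (\ref{prb}) with $s=0$. It is therefore solvable to additive error $\eps$, with exactly $p$ components, in time polynomial in the input length and $\log(1/\eps)$ for any fixed number of groups.

Similarly, take $p=m$ and $g_0(y)=-\|y-\beta\|^2$. Then (\ref{prb}) is the least squares inverse eigenvalue problem for a symmetric matrix with prescribed spectrum and $k$ affine conditions.
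\end{example}

Linear optimization on $\st(p,m)$ with arbitrarily many linear constraints is NP-hard \cite{LLT25}. On the rotation group, a single constraint can be handled by hidden convexity \cite{RSW23}. Our method extends to any fixed number of linear functions on $\st(p,m)$.

\begin{proposition}\label{prop:lin}
The guarantees of Theorem \ref{thm:rand} can also be achieved for $\phi(X)=(\tr(A_i^TX))_{i=1}^k$, where the $A_i$ are rational $m\times p$ matrices scaled so that $\sum_i\|A_i\|^2\le1/p$.
\end{proposition}

\begin{proof}
Take $\Lambda:=4m^2/\delta^2$, $R:=2\Lambda$ and $n:=mp$. Define $\eta$ by (\ref{eta}) with $2m^2$ in place of $m^2$, and draw all entries of $A_0\in\R^{m\times p}$ as in Step 1. For $y\in\cw$, let $X$ maximize $\tr(A_0^TX)-\frac\Lambda2\|\phi(X)-y\|^2$. Put $t:=\Lambda(y-\phi(X))$ and $H:=A_0+\ca^*(t)$. As in Lemma \ref{lem:inv}, $\|\phi(X)-y\|\le\delta$ and $\|t\|\le\Lambda$. The first-order condition says that $H=XQ\diag(h)Q^T$ for some orthogonal $Q$ of order $p$ and some $h\in\R^p$.

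The matrix $X$ is described by $mp-p(p+1)/2$ Givens angles, together with a sign if $p=m$. Up to column signs, $Q$ is described by $p(p-1)/2$ angles. Counting $h$, this expresses $A_0$ as a function of $n$ parameters in $[-R,R]$, whose partial derivatives are again bounded by $5R$. There are $p^2$ relations of the form $h_a=\pm h_b$ with $a<b$, or $h_a=0$. The count in Lemma \ref{lem:gap} shows that, with probability at least $1-\eps$, none of them holds to within $\eta$ for any point $y$ of a $\delta$-net.

On this event, order $0<|h_1|<\dots<|h_p|$. Along $XQe^{\sigma\Omega}Q^T$, the second derivative of the penalized objective is
\[
-\sum_{a<b}(h_a+h_b)\Omega_{ab}^2-\Lambda\|\phi(XQ\Omega Q^T)\|^2 .
\]
If $h_b<0$, then $h_a+h_b<0$ for every $a<b$. The dimension argument of Lemma \ref{lem:inv} forces $b-1\le k$. Thus $d:=\sign h$ is one of at most $2^{k+1}$ known vectors, and
\[
X=H(H^TH)^{-1/2}\,Y_d(H^TH).
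\]

Let $\Theta$ be given by $\|t\|\le R$ and $\det(H^TH)\disc(H^TH)\ge\eta^{2p^2}$. It contains the vectors $t$ just found, and the last formula defines a point of $\st(p,m)$ for every $t\in\Theta$. On $\Theta$, the singular values of $H$ and the eigenvalue gaps of $H^TH$ lie in $[2^{-J},2^J]$ for some $J=L^{O(1)}$. Write $r(x)=x\tilde r(x^2)$. Then $H\tilde r(H^TH)$ approximates $H(H^TH)^{-1/2}$ to within $3^{1-\ell}$ in the spectral norm. The factor $Y_d(H^TH)$ is approximated by Lemma \ref{lem:rat}(a) and (b), whose proofs allow a quadratic family and use only $|d_a|\le1$. The product has error at most $3\delta$. Rounding by reflections, now keeping the column signs, and the proofs of Theorems \ref{thm:range} and \ref{thm:rand} complete the argument. All accumulated errors are at most $5\delta\le\tau$.
\end{proof}

The exponent must grow linearly with $k$, the traces must share one weight matrix, and an exact answer can be exponentially long.

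\begin{proposition}\label{prop:hard}
\leavevmode
\begin{itemize}
\item[{\rm(a)}] Assume the randomized exponential time hypothesis. There is $\kappa>0$ such that, for every $k\ge3$, no bounded-error algorithm solves (\ref{prb}) to accuracy $\eps$ in time $O(L^{\kappa k})$.
\item[{\rm(b)}] It is NP-hard to maximize $\tr(X^TA_1X\Sigma_1)+\tr(X^TA_2X\Sigma_2)$ on $\st(m,m)$ to additive error $1$, where all four matrices are symmetric.
\item[{\rm(c)}] There are integer instances of (\ref{TR}), of length polynomial in $p$, whose optimal value has algebraic degree $2^p$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By the sparsification lemma \cite{IPZ01} and the usual reduction from 3-SAT, the hypothesis implies that subset sum with $\nu$ integers of $O(\nu)$ bits needs time $2^{\Omega(\nu)}$. Let $T$ be the target. Split the integers into $u:=\lfloor(k-1)/2\rfloor$ nearly equal groups. List the subset sums $z_{aj}$ of group $a$, and let $\bar z\ge1$ bound their moduli. Take $p=1$. For a unit vector $x=(x_{aj})$, put $\mu_{aj}:=ux_{aj}^2$, and use the $2u+1$ traces
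\[
y_a:=\sum_j\mu_{aj},\qquad y_a':=\sum_j\mu_{aj}z_{aj},\qquad y'':=\sum_{a,j}\mu_{aj}z_{aj}^2 .
\]
Let
\[
-g_0:=\sum_a(y_a-1)^2+\Big(y''-\sum_a(y_a')^2\Big)^2+\Big(\sum_ay_a'-T\Big)^2 .
\]
A solution of subset sum gives $g_0=0$. Conversely, suppose that $g_0\ge-\beta^2$ with $\beta:=1/(160u^3\bar z^2)$. Then $1/2\le y_a\le2$ and $|y'_a|\le2\bar z$, so
\[
\sum_{a,j}\mu_{aj}(z_{aj}-y_a')^2=y''-\sum_a(y_a')^2+\sum_a(y_a-1)(y_a')^2\le5u\bar z^2\beta .
\]
Each group therefore has a $j$ with $|z_{aj}-y_a'|\le1/(4u)$. The sum of these integers differs from $T$ by less than $1$, so it equals $T$. Since $L=2^{O(\nu/k)}\nu^{O(1)}$ for fixed $k$, time $O(L^{\kappa k})$ would solve subset sum in time $2^{O(\kappa\nu)}$. This is impossible for small $\kappa$.

(b) Let $\Gamma$ be the Laplacian of a graph on $m$ vertices, $D:=\diag(1,\dots,m)$, and $\mathbf 1$ the vector of ones. Consider
\[
6m^4\big(\tr(X^TDXD)-\|D\|^2\big)+\tr(X^T\Gamma X\mathbf 1\mathbf 1^T).
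\]
Let $e$ be the norm of the off-diagonal part of $X$. The first term equals $-3m^4\sum_{a,b}(a-b)^2X_{ab}^2$, which is at most $-3m^4e^2$. There is a sign vector $z$ with $\|X-\diag(z)\|\le\sqrt2e$. Since $\|\Gamma\|_2\le m$, the second term is at most $z^T\Gamma z+3m^2e$. The objective is thus at most $z^T\Gamma z+3/4$, and it equals $z^T\Gamma z$ at $X=\diag(z)$. So its maximum lies within $3/4$ of four times the maximum cut.

(c) Write the first $p$ primes congruent to $1$ modulo $4$ as $a_j^2+b_j^2$. Take $m=2p+1$, $A=0$ and $B=I$. Let $C$ be the direct sum of $0$ and the blocks $\left(\begin{smallmatrix}a_j&b_j\\b_j&-a_j\end{smallmatrix}\right)$. The optimal value is the sum of the square roots of $p$ distinct primes, which has degree $2^p$.
\end{proof}

\section{Deterministic Method}\label{sec5}

In this section $k$ is fixed, and the exponents in polynomial bounds may depend on $k$. Randomness was used only to separate the eigenvalues of $H$. We now use an explicit perturbation that leaves at most $k$ coincidences, and resolve these with a bounded number of extra parameters. Put
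\[
\omega:=2^{k+1}(k+1)!,\qquad Z:=\diag(\omega,\omega^2,\dots,\omega^m),\qquad A_0:=0 .
\]

\begin{lemma}\label{lem:few}
One can compute in polynomial time a positive integer $\zeta$ such that the matrices $\widetilde A_i:=A_i+\zeta^{-1}Z^{i+1}$, $i=0,\dots,k$, satisfy $\sum_{i=0}^k\|\widetilde A_i-A_i\|^2\le\delta^2$, and $\sum_{i=0}^kt_i\widetilde A_i$ has at least $m-k$ distinct eigenvalues for every real $t\ne0$.
\end{lemma}

\begin{proof}
We may assume $m\ge k+2$, since otherwise the second property is trivial. For complex $t$ and $\zeta$, put $N(t,\zeta):=\sum_{i=0}^kt_i(Z^{i+1}+\zeta A_i)$. Call $\zeta$ \emph{exceptional} if $I,N,\dots,N^{m-k-1}$ are linearly dependent for some complex $t\ne0$.

We claim that $0$ is not exceptional. Otherwise some diagonal matrix $N(t,0)$ with $t\ne0$ has fewer than $m-k$ distinct diagonal entries. Then there are positions $a_0<\dots<a_k$ such that entry $a_j$ equals an earlier entry $a_j'<a_j$. Hence
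\[
\det\big(\omega^{(i+1)a_j}-\omega^{(i+1)a_j'}\big)_{i,j=0}^k=0 .
\]
This determinant expands into $\omega$ signed powers of $\omega$. By the rearrangement inequality, the largest exponent $\sum_i(i+1)a_i$ occurs exactly once. The other $\omega-1$ terms cannot cancel that one, which proves the claim.

Linear dependence is expressed by the vanishing of minors that are homogeneous in $t$. The projection $\mathbb P^k(\C)\times\C\to\C$ maps algebraic sets to algebraic sets. So the exceptional values form a proper algebraic subset of $\C$, that is, a finite set.

For real $t$ and $\zeta$, the matrix $N$ is symmetric. It has fewer than $m-k$ distinct eigenvalues exactly when the above powers are dependent, that is, when their Gram determinant $\det(\tr N^{i+j})_{i,j=0}^{m-k-1}$ vanishes. This polynomial in $(t,\zeta)$ can be computed by interpolation. By (R2), the finite set of real $\zeta$ for which it vanishes at some real $t\ne0$ has a quantifier-free description of polynomial size. Each member of the set is a root of a nonzero polynomial in that description. Cauchy's root bound gives an integer of polynomial length beyond all of them. Enlarging this integer ensures the first property as well.
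\end{proof}

The next lemma replaces the quantitative content of Lemma \ref{lem:gap}.

\begin{lemma}\label{lem:gamma}
Let $q$ be fixed, and let $H(\theta)$, $\theta\in\R^q$, be a rational affine family of symmetric matrices. One can compute in polynomial time a rational $\gamma\in(0,1]$ with the following property. If $\|\theta\|\le R$ and $H(\theta)$ has simple eigenvalues, then there is $\theta'$ such that
\[
\|\theta'\|\le R,\qquad\disc H(\theta')\ge\gamma,\qquad\max_a\|\Pi_a(H(\theta))-\Pi_a(H(\theta'))\|\le\delta/m .
\]
\end{lemma}

\begin{proof}
Let $\chi_\theta(x):=\det(xI-H(\theta))$. The projector for a simple eigenvalue $x$ is
\[
\Pi(\theta,x)=\operatorname{adj}(xI-H(\theta))/\chi_\theta'(x).
\]
Consider the following statement about $\gamma>0$.
\begin{quote}
For every $\theta$ with $\|\theta\|\le R$ and $\disc H(\theta)>0$, there is $\theta'$ with $\|\theta'\|\le R$ and $\disc H(\theta')\ge\gamma$ such that, for every root $x$ of $\chi_\theta$, some $x'$ satisfies
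$\sign\chi_\theta^{(j)}(x)=\sign\chi_{\theta'}^{(j)}(x')$ for $j=0,\dots,m$ and $\|\Pi(\theta,x)-\Pi(\theta',x')\|\le\delta/m$.
\end{quote}
Descartes' rule of signs is exact for polynomials with only real roots. So $x$ and $x'$ occupy the same position in the two spectra, and the statement implies the required property.

The statement holds for some $\gamma>0$. To see this, divide the admissible $\theta$ into finitely many classes. Within a class, the table of signs $\sign\chi_\theta^{(j)}(h_a)$ is to be constant, and each $\Pi_a$ is to vary by at most $\delta/m$. This is possible because the projectors lie in a bounded set. Choose one $\theta'$ from each class, and let $\gamma$ be at most the least of their discriminants. The statement then holds for all smaller positive $\gamma$ too.

After denominators are cleared, the statement is a formula of polynomial size with $2q+2$ quantified variables. By (R2), it is equivalent to sign conditions on polynomials in $\gamma$ that are computable in polynomial time. Its truth value is constant between $0$ and the least positive root of those that are nonzero. Cauchy's bound gives a rational $\gamma\le1$ of polynomial length in this interval.
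\end{proof}

\begin{algorithm}\label{alg2}
(A deterministic rational approximation method)
\begin{description}
\item[{\rm Step 0.}] Set $\tau,\delta,\Lambda,R$ as in Algorithm \ref{alg}, and compute $\widetilde A_0,\dots,\widetilde A_k$ by Lemma \ref{lem:few}.

\item[{\rm Step 1.}] For each $S\subset\{1,\dots,m\}$ with $|S|\le2k$, form the chart
\[
H_S(t,T):=\widetilde A_0+\sum_{i=1}^kt_i\widetilde A_i+T ,
\]
where $t\in\R^k$ and $T$ is a symmetric matrix supported on $S\times S$. Use the radius $R$ and the number $\gamma$ of Lemma \ref{lem:gamma}.

\item[{\rm Step 2.}] Run Steps 2--4 of Algorithm \ref{alg} with the original map $\ca$. Call a level attained if it is attained on at least one chart.
\end{description}
\end{algorithm}

\begin{theorem}\label{thm:det}
Suppose that Assumption \ref{ass} holds and $k$ is fixed. Algorithm \ref{alg2} runs in time polynomial in $L$. The union $\widehat\cw$ of the sets $y_d(\Theta)$, over all its charts and all $d\in\cd$, has Hausdorff distance at most $\tau$ from $\cw$. The algorithm either correctly reports that (\ref{prb}) is infeasible, or returns a rational $X\in\st(p,m)$ with
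\[
g_j(\phi(X))\ge-\eps,\quad j=1,\dots,s,\qquad g_0(\phi(X))\ge g_*-\eps ,
\]
where $g_*:=-\infty$ if (\ref{prb}) is infeasible.
\end{theorem}

\begin{proof}
There are at most $(m+1)^{2k}$ charts, each with at most $2k^2+2k$ parameters. So Lemmas \ref{lem:rat}, \ref{lem:few} and \ref{lem:gamma} and fact (R1) give the time bound. By Lemma \ref{lem:rat}(a), every point of $\widehat\cw$ is within $\delta$ of $\cw$.

Conversely, let $Y_0\in\cm$. Let $\widetilde\ca$ be the map defined by $\widetilde A_1,\dots,\widetilde A_k$. It differs from $\ca$ by at most $\delta$ on $\cm$. Apply Lemma \ref{lem:inv} to $\widetilde\ca$, $\widetilde A_0$ and $y=\widetilde\ca(Y_0)$. We obtain $Y$, $t$, $H$ and $d\in\cd$ satisfying (\ref{common}), with
\[
\|t\|\le\Lambda<R,\qquad\|\ca(Y)-\ca(Y_0)\|\le3\delta .
\]
By Lemma \ref{lem:few}, $H$ has at least $m-k$ distinct eigenvalues. So the set $\mathcal I$ of indices $a$ for which $h_a$ is multiple has at most $2k$ elements. The matrix $U:=[u_a]_{a\in\mathcal I}$ has full column rank, and some set $S$ of $|\mathcal I|$ rows of it forms an invertible matrix. Hence there is a symmetric $T$ supported on $S\times S$ with $U^TTU=\diag(a)_{a\in\mathcal I}$. If $\mathcal I$ is empty, take $T=0$.

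On each multiple eigenspace of $H$, the compression of $T$ is diagonal in the basis $(u_a)$ and has strictly increasing diagonal entries. By first-order perturbation theory, $H+\sigma T=H_S(t,\sigma T)$ has simple eigenvalues for small $\sigma>0$, and $\Pi_a(H+\sigma T)\to u_au_a^T$ for every $a$ as $\sigma\downarrow0$. Fix $\sigma$ so small that $\theta:=(t,\sigma T)$ satisfies $\|\theta\|\le R$ and $\|Y_d(H_S(\theta))-Y\|\le\delta$.

Lemma \ref{lem:gamma} gives $\theta'\in\Theta$ with $\|Y_d(H_S(\theta'))-Y_d(H_S(\theta))\|\le\delta$. Together with Lemma \ref{lem:rat}(a), this yields
\[
\|y_d(\theta')-\ca(Y_0)\|\le6\delta=\tau .
\]
This proves the Hausdorff bound. The remaining assertions follow as in Theorem \ref{thm:rand}.
\end{proof}

\section{Conclusions}\label{sec6}

Optimization over the Stiefel manifold through a fixed number of traces with a common weight can be carried out globally in time polynomial in the input length and $\log(1/\eps)$, for every number of columns. In particular, an approximate zero of the trace ratio vector field with nearly optimal objective value can be computed in polynomial time. The proof combines a bound on the number of inversions at a penalized maximizer with a rational matrix function that sorts eigenvalues.

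These are complexity results. The exponents are large, we have not implemented the methods, and local methods such as that of \cite{YZBJ19} remain the practical choice for large problems. Our deterministic exponent grows faster than $k$, and we do not know whether $L^{O(k)}$ is possible without randomization. Objectives that mix quadratic and linear traces, as in \cite{WZL21}, are not covered.

\end{document}
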